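# Robust utility maximization in complete markets with jumps: unbiased simulation of the optimal plan at the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consumption and investment under model uncertainty, with a discounted relative entropy penalty. Jeanblanc, Matoussi and Ngoupeyou characterized the optimum implicitly, by a fully coupled forward-backward system with jumps. We prove that this system can be solved by simulation, without bias, on any finite horizon. We assume a complete market with zero interest rate, a deterministic discount rate, and uniform conditional exponential moments for the oscillation of the log state price density. The two utilities are smooth, of compatible growth, and have relative risk aversion bounded above and away from zero; power utility is included. Given an exact conditional simulator of the reference model, one algorithm returns unbiased estimators of the value, the optimal consumption, the optimal wealth and the worst-case density. Its variance (relative variance for the last three) and its expected number of simulations are bounded independently of the number of factors and of defaults. Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-2})$ simulations, and this order is optimal. The proof combines a pathwise a priori estimate with a global inverse function theorem for unbiased estimators.

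**Key words:** robust utility, relative entropy, forward-backward system, jump model, unbiased Monte Carlo, curse of dimensionality.

## 1. Introduction

In a complete market, the martingale method [8] makes expected utility maximization explicit. Optimal consumption is a known function of the state price density and of one multiplier. It can therefore be computed by Monte Carlo simulation, whatever the number of state variables [9].

This is lost when the investor distrusts her model. In the approach of Anderson, Hansen and Sargent [1], she evaluates each plan under a worst-case measure, penalized by discounted relative entropy. The resulting utility is recursive [22, 6]. Its first-order conditions, like those of Duffie and Skiadas [10] and El Karoui, Peng and Quenez [11], form a forward-backward system. This system was obtained by Faidi, Matoussi and Mnif [12] in a continuous filtration, and by Jeanblanc, Matoussi and Ngoupeyou [17] in a model with jumps. The plan depends on the worst-case measure, which is read from a quadratic-exponential BSDE driven by the plan. In [17] the system is decoupled for logarithmic utility. For other utilities, including powers, it remains implicit.

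The available simulation methods do not close this gap.

- Multilevel Picard schemes overcome the curse of dimensionality for semilinear equations, at cost $\varepsilon^{-2-o(1)}$ when the driver is Lipschitz and independent of the gradient [15, 16]; see [26] for gradient dependence. There the forward process is given.
- Branching representations are unbiased, but need a short horizon or a small nonlinearity [13]. The restriction is lifted in [7], through Picard iterations and an approximation in space.
- Unbiased estimators of optimal order exist for a fixed number of nested expectations [5, 23].
- Iterative and neural network solvers for coupled systems are studied in [3, 2, 18, 19]. To our knowledge, none gives an unbiased estimator or a dimension-free cost of order $\varepsilon^{-2}$.

In this paper we show that, under Assumptions A1–A2 below, *the robust problem has the same order of complexity as the computation of a single expectation* (Theorem 2). We need no Markov property, no smallness of the horizon or of the coupling, and no boundedness of the utilities or of the state price density. The algorithm uses no time grid and no regression.

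The proof has two ingredients. The first is analytic. The system reduces to one scalar pathwise equation, whose solution stays at a bounded distance from an explicit, model-free functional of the state price path (Proposition 2). The second is probabilistic. Hadamard's global inversion theorem has an analogue for maps that preserve the existence of unbiased estimators (Theorem 3).

The same argument proves that the system is well posed (Theorem 1). Robust optimizers can also be obtained by duality [21, 25]. What Theorem 1 adds is that the exponential integrability of optimal utility, which is imposed on plans in [17], holds automatically.

Several tools are borrowed. The pathwise equation is an integrated form of the BSDE of [6, 17]. Lemma 3 uses the Poisson estimator [24, 4], and the closure properties in Section 4 are in the spirit of Bernoulli factories [20]. The proof of Theorem 3 combines the method of continuation [14] with random trees as in [13].

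The paper is organized as follows. Section 2 gives the model and the main results. Section 3 derives the pathwise equation and the a priori estimate. Section 4 introduces simulable maps. Section 5 proves the main results, and Section 6 contains the proof of the inversion theorem.

## 2. The Model and the Main Results

Let $\Omega$ be a standard Borel space with a probability $\mathbb P$ and a filtration $\mathbb G=(\mathcal G_t)_{t\le T}$ satisfying the usual conditions. We assume that $\mathcal G_0$ is trivial and that $\mathcal G_T$ is the completed Borel $\sigma$-field, and we use Borel versions throughout. The pricing measure $\widetilde{\mathbb P}\sim\mathbb P$ has the càdlàg density process $\widetilde Z$. We call these data a *market*.

We write $\mathbb E_t$ and $\widetilde{\mathbb E}_t$ for conditional expectations given $\mathcal G_t$, and set
$$\ell=\ln\widetilde Z,\qquad O_t=\sup_{t\le s\le T}|\ell_s-\ell_t| .$$
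As in [17], $D_0^{\exp}$ is the space of progressive processes whose supremum norm has all exponential moments.

**Assumption A1.** For a given finite function $K$, we have $\mathbb E_t[e^{\alpha O_t}]\le K(\alpha)$ for all $t\le T$ and $\alpha>0$.

By Bayes' rule, the same bound holds under $\widetilde{\mathbb P}$ with $K(\alpha+1)$.

**Example 1.** Let $W$ be a Brownian motion, and let $N^1,\dots,N^d$ be compensated counting processes with intensities $\lambda^i$ and no common jumps. Suppose that
$$d\widetilde Z_t=\widetilde Z_{t-}\Big(\theta_t\cdot dW_t+\sum_i(e^{-z^i_t}-1)\,dN^i_t\Big),\qquad |z^i|\le k,\quad \int_0^T\Big(|\theta_t|^2+\sum_i\lambda^i_t|z^i_t|^2\Big)dt\le k .$$
For real $q$, the process $\widetilde Z^q$ is a positive local martingale times the exponential of a process whose variation is bounded in terms of $q$ and $k$. Doob's inequality then gives A1, with $K$ depending only on $k$. The dimensions are arbitrary, and the predictable coefficients may depend on the whole past.

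**Assumption A2.**

i) The discount rate $\delta$ is deterministic, bounded and nonnegative. We put $S_t=\exp(-\int_0^t\delta_sds)$.

ii) The utilities $U,\bar U$ are $C^\infty$ on $(0,\infty)$, with positive derivatives. Their relative risk aversions, as functions of $\ln c$, are bounded away from zero and are bounded together with all their derivatives.

iii) The inverses $I,\bar I$ of $U',\bar U'$ satisfy $zI(z)\le C(1+z\bar I(z))$ for $z>0$.

Conditions ii) and iii) hold if $U$ is a logarithmic or power utility, or a finite sum of these, and $\bar U$ is a positive multiple of $U$.

### 2.1. The robust optimization problem

Let $m$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We write $c_T$ for terminal wealth. We put $(U_t,I_t)=(U,I)$ for $t<T$, $(U_T,I_T)=(\bar U,\bar I)$, and $\delta_T=1$. Then $\int S\delta\,dm=1$.

For $x>0$, let $\mathcal A(x)$ be the set of *all* nonnegative progressive processes $c$ with $\widetilde{\mathbb E}\int c\,dm\le x$. Let $\mathcal Q_f$ be the set of probabilities $\mathbb Q$ with finite entropy relative to $\mathbb P$, and let $Z^{\mathbb Q}$ be the density process. With the weight of the penalty normalized to one, define
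$$\mathcal U(c)=\int S_tU_t(c_t)\,m(dt),\qquad \Gamma(c,\mathbb Q)=\mathbb E^{\mathbb Q}[\mathcal U(c)]+\int S_t\delta_t\,\mathbb E^{\mathbb Q}[\ln Z^{\mathbb Q}_t]\,m(dt).$$
Here $U_t(0)=U_t(0+)$, and $\Gamma=-\infty$ if $\mathcal U(c)^-$ is not $\mathbb Q$-integrable. The problem is
$$u(x)=\sup_{c\in\mathcal A(x)}\ \inf_{\mathbb Q\in\mathcal Q_f}\Gamma(c,\mathbb Q).$$

The maximum principle of [17] asks for a plan $c^*$, a constant $\nu>0$, a positive martingale $Z^*$ with $Z^*_0=1$, and an adapted process $Y$, such that
$$\begin{cases}S_tZ^*_t\,U_t'(c^*_t)=\nu\widetilde Z_t,\qquad \widetilde{\mathbb E}\int c^*dm=x,\\[2pt] dY_t=\big(\delta_tY_t-U(c^*_t)\big)dt-d\ln Z^*_t,\qquad Y_T=\bar U(c^*_T).\end{cases}\tag{1}$$
In the filtration of [17], expanding $d\ln Z^*$ turns the second line into their quadratic-exponential BSDE.

**Theorem 1.** *Assume A1–A2. System (1) has exactly one solution with $\ln Z^*\in D_0^{\exp}$, and for this solution $Y$ and $U_\cdot(c^*)$ belong to $D_0^{\exp}$. With $d\mathbb Q^*=Z^*_T\,d\mathbb P$, the pair $(c^*,\mathbb Q^*)$ is a saddle point of $\Gamma$ on $\mathcal A(x)\times\mathcal Q_f$. The plan $c^*$ is the $\mathbb P\otimes m$-a.e. unique optimal plan, and $u(x)=Y_0$.*

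The optimal wealth is $X^*_t=\widetilde{\mathbb E}_t\int_{[t,T]}c^*dm$.

### 2.2. The simulation problem

Let $\pi_t(\omega,\cdot)$ be a Borel kernel which, for each $t$, is a version of $\mathbb P(\cdot\,|\,\mathcal G_t)$. A càdlàg version of this measure-valued martingale provides one. The *simulator*, given $(t,\omega)$, returns a trajectory drawn from $\pi_t(\omega,\cdot)$.

The *skeleton* of a trajectory is the finite list $(\tau_k,\ell_{\tau_k})_{\tau_k\le T}$, where
$$\tau_0=0,\qquad \tau_{k+1}=\inf\{t>\tau_k:|\ell_t-\ell_{\tau_k}|\ge1\}.$$
An algorithm reads from a trajectory only its skeleton and finitely many values of $\ell$. It has no other access to the market.

A function is *known* if it does not depend on the market. We charge one unit for each call to the simulator, each reading, each auxiliary random number and each evaluation of a known function. Constants depend only on $T,\delta,U,\bar U,x,K$ and on the parameters indicated. They never depend otherwise on the market.

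**Theorem 2.** *Assume A2, and fix $x>0$ and $K$.*

*(i) There exist a constant $C$ and an algorithm, the same for all markets satisfying A1, with the following property. For every $t\le T$ and almost every history up to $t$, it returns, at expected cost at most $C$, random variables $\widehat Y,\widehat c,\widehat X,\widehat Z$ with means $Y_t,c^*_t,X^*_t,Z^*_t$, and*
$$\operatorname{Var}\widehat Y+\operatorname{Var}\frac{\widehat c}{c^*_t}+\operatorname{Var}\frac{\widehat X}{X^*_t}+\operatorname{Var}\frac{\widehat Z}{Z^*_t}\le C .$$
*Averaging independent runs gives root mean square error $\varepsilon$ at expected cost $O(\varepsilon^{-2})$. The error is absolute for $Y_t$ and relative for the other three.*

*(ii) Suppose that $K(\alpha)\ge2^\alpha$ for all $\alpha$. There is $c>0$ such that, for small $\varepsilon$, any algorithm computing $u(x)$ with root mean square error at most $\varepsilon$ in all these markets makes, in one of them, at least $c\,\varepsilon^{-2}$ expected calls to the simulator.*

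**Remark 1.** Skeletons are short. The ratios $r_k=\widetilde Z_{\tau_k\wedge T}/\widetilde Z_{\tau_{k-1}\wedge T}$ have mean one, so $\sum_k\mathbb E[r_k-1-\ln r_k]\le \mathbb E[O_0]\le K(1)$. Each integrand is nonnegative, and is at least $1/e$ on $\{\tau_k\le T\}$. The expected number of points is thus at most $1+eK(1)$.

**Remark 2.** The constant given by the proof is very large, and we claim no practical efficiency. The work inside one call to the simulator does depend on the model. We do not treat random discount or interest rates, incomplete markets, or the computation of hedging ratios.

## 3. The Optimal Plan and a Pathwise Equation

### 3.1. A pathwise description of the system

For $\mu\in\mathbb R$ and $t\le T$, set
$$\iota_t(\mu)=\ln I_t(e^{-\mu}/S_t),\qquad f_t(\mu)=S_t\big[U_t(e^{\iota_t(\mu)})+\delta_t\mu\big],\qquad R_t=S_t\ell_t+\int_0^t\delta_sS_s\ell_s\,ds .$$
Since $R_s-R_t=S_s(\ell_s-\ell_t)+\int_t^s\delta_rS_r(\ell_r-\ell_t)dr$, we have $|R_s-R_t|\le O_t$ for $s\ge t$.

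**Proposition 1.** *The formulas $M=Z^*/(\nu\widetilde Z)$ and $a=Y_0-\ln\nu$ identify the solutions of (1) with the pairs formed by a positive $\widetilde{\mathbb P}$-martingale $M=e^\mu$ and a real number $a$ such that*
$$\int f_t(\mu_t)\,m(dt)+R_T=a\quad a.s.,\qquad \widetilde{\mathbb E}\int e^{\iota_t(\mu_t)}m(dt)=x.\tag{2}$$
*At most one solution has $\mu\in D_0^{\exp}$. Such a solution has the optimality properties stated in Theorem 1.*

**Proof.** The first-order condition reads $c^*_t=e^{\iota_t(\mu_t)}$, and $Z^*_0=1$ means $\nu=1/M_0$. After integration by parts, the dynamics of $Y$ become
$$S_tY_t=a-R_t-\int_0^tf_s(\mu_s)\,ds-S_t\mu_t.\tag{3}$$
The terminal condition is then the first equation in (2). Conversely, these formulas build a solution of (1) from $(M,a)$.

Let $\mu\in D_0^{\exp}$, or equivalently $\ln Z^*\in D_0^{\exp}$. Then $\mathbb Q^*\in\mathcal Q_f$, and $\sup|\ln Z^*|$ is integrable under every $\mathbb Q\in\mathcal Q_f$. Equation (2) says that $\mathcal U(c^*)=Y_0-\int S\delta\ln Z^*dm$. Hence
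$$\Gamma(c^*,\mathbb Q)=Y_0+\int S_t\delta_t\,\mathbb E^{\mathbb Q}\Big[\ln\frac{Z^{\mathbb Q}_t}{Z^*_t}\Big]m(dt)\ \ge\ Y_0=\Gamma(c^*,\mathbb Q^*).$$
For $c\in\mathcal A(x)$, concavity gives $\mathcal U(c)\le\mathcal U(c^*)+\int(c-c^*)M^{-1}dm$. The last integral has $\mathbb Q^*$-expectation $\nu\,\widetilde{\mathbb E}\int(c-c^*)dm\le0$. Thus $\Gamma(c,\mathbb Q^*)\le Y_0$, with strict inequality unless $c=c^*$ a.e.

This proves the optimality statements. The unique optimal $c^*_T$ determines $\mu_T$, and therefore $M$ and $a$. $\square$

The functions $f_t$ may grow exponentially, so we change scale. Put
$$j=f_T^{-1},\qquad \varphi_t=f_t\circ j,\qquad\gamma_t=\iota_t\circ j,\qquad\Psi=e^{j}.$$
In particular $\varphi_T$ is the identity.

**Lemma 1.** *The function $j$ is an increasing bijection of $\mathbb R$, and $\varphi_t',\gamma_t'>0$. The functions $j',\varphi_t',\gamma_t',(\ln\Psi')'$ are bounded with all their derivatives, uniformly in $t$. Moreover $|f_t''|\le Cf_t'$ and $\gamma_T'(y)\ge C^{-1}e^{-C|y|}$.*

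**Proof.** Up to a bounded shift of its argument, $\iota_t$ is the inverse of $z\mapsto-\ln U_t'(e^z)$, whose derivative is the relative risk aversion. So $\iota_t'$ is bounded away from zero and is bounded with all its derivatives. From
$$f_t'(\mu)=e^{\iota_t(\mu)-\mu}\,\iota_t'(\mu)+S_t\delta_t$$
we get $f_T'\ge S_T$ and $|f_t^{(k)}|\le C_kf_t'$ for $k\ge1$. By A2 iii), also $f_t'\le Cf_T'$.

Hence $1/f_T'$, $f_t^{(k)}/f_T'$ and $\iota_t^{(k)}$, for $k\ge1$, are bounded. The algebra they generate is stable under $d/dy=(1/f_T')\,d/d\mu$. In the variable $\mu=j(y)$, it contains
$$j'=\frac1{f_T'},\qquad\varphi_t'=\frac{f_t'}{f_T'},\qquad\gamma_t'=\frac{\iota_t'}{f_T'},\qquad(\ln\Psi')'=\frac{1-f_T''/f_T'}{f_T'} .$$
The last claim follows because $\ln f_T'$ and $j$ are Lipschitz. $\square$

We fix $L\ge1$ that bounds $j'$, $\varphi_t'$, $\gamma_t'$, $|\Psi''/\Psi'|$ and $|f_t''/f_t'|$. Note also that $\varphi_t(0)$ and $\gamma_t(0)$ are bounded, and that $\gamma_s-\gamma_t$ is uniformly bounded for $s,t<T$.

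### 3.2. A priori estimates

For a càdlàg path $y$, define
$$(\mathcal Vy)_t=\int\varphi_s(y_{s\wedge t})\,m(ds)=\int_0^t\varphi_s(y_s)\,ds+\Theta_t(y_t),\qquad\Theta_t=\int_{[t,T]}\varphi_s\,m(ds).$$
Since $\Theta_t'\ge1$, Gronwall's lemma gives the first inequality below. The second is the special case $y'=y_{\cdot\wedge t}$:
$$\sup|y-y'|\le e^{LT}\sup|\mathcal Vy-\mathcal Vy'|,\qquad \sup_{s\ge t}|y_s-y_t|\le e^{LT}\sup_{s\ge t}|(\mathcal Vy)_s-(\mathcal Vy)_t|.\tag{4}$$

Let $\bar\ell_t=\ell_{\tau_k}$ on $[\tau_k,\tau_{k+1})$, and define $\bar R$ from $\bar\ell$ as $R$ was defined from $\ell$. Then $|R-\bar R|\le1$, and $\bar R$ is constant between skeleton times. Define the step process $\bar y$ by
$$\mathcal V\bar y=-\bar R .$$
As $\mathcal Vy$ is constant wherever $y$ is constant, this means solving one monotone scalar equation at each $\tau_k$. Thus $\bar y$ is adapted and is a known function of the skeleton, and $\bar y_0$ is a known constant. By (4),
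$$\sup_{s\ge t}|\bar y_s-\bar y_t|\le C(1+O_t).\tag{5}$$

Our unknown is now a bounded random variable. For $\eta\in L^\infty$, set
$$M_t=\widetilde{\mathbb E}_t[\Psi(\bar y_T+\eta)],\qquad y_t=\Psi^{-1}(M_t),\qquad\mu_t=j(y_t),\qquad v_t=y_t-\bar y_t .$$
Since $|\Psi''|\le L\Psi'$, the functions $\exp(\pm L\Psi^{-1})$ are convex. Therefore $e^{\pm Ly_t}\le\widetilde{\mathbb E}_t[e^{\pm Ly_T}]$, and (5) and A1 give
$$|v_t|\le C+\|\eta\|_\infty .\tag{6}$$
In particular $y,\mu\in D_0^{\exp}$. Define
$$F(\eta)=(\mathcal Vy)_T+R_T=\int\Big[\varphi_t(\bar y_t+v_t)-\varphi_t(\bar y_t)+S_t\delta_t(\ell_t-\bar\ell_t)\Big]m(dt),\tag{7}$$
$$B(\eta)=\widetilde{\mathbb E}\int e^{\gamma_t(y_t)}m(dt),\qquad \Phi(\eta,a)=\big(F(\eta)-a,\ \ln B(\eta)-\ln x\big).$$
The map $\Phi$ sends $L^\infty\times\mathbb R$ into itself, and its zeros solve (2).

**Proposition 2** (A priori estimate)**.** *If $\|\Phi(\eta,a)\|\le r$, then $\|\eta\|_\infty+|a|\le C_r$.*

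**Proof.** Put $J_t=a-R_t-(\mathcal Vy)_t$. We first show that $|J_t|\le C_r$. Fix $t$, and for $s\ge t$ write
$$n_s=M_s/M_t,\qquad \Delta_s=f_s(\mu_s)-f_s(\mu_t).$$
These variables have all moments, uniformly in $s$, by (5), (6) and Lemma 1. We have
$$\int_{[t,T]}\Delta_s\,m(ds)=J_t+\xi,\qquad \xi:=F(\eta)-a-(R_T-R_t),\qquad|\xi|\le r+O_t.\tag{8}$$

*Step 1: an energy bound.* Multiply (8) by $n_T-1$ and apply $\widetilde{\mathbb E}_t$. The term $J_t$ disappears, and the martingale property of $n$ gives
$$H:=\widetilde{\mathbb E}_t\int_{[t,T]}(n_s-1)\Delta_s\,m(ds)=\widetilde{\mathbb E}_t[(n_T-1)\xi].$$
The integrand is nonnegative. Keeping only the mass at $T$, and using $f_T'\ge S_T$ and Jensen's inequality, we get
$$H\ge S_T\,\widetilde{\mathbb E}_t[(n_T-1)\ln n_T]\ge S_T\,\widetilde{\mathbb E}_t[n_T\ln n_T].$$
On the other hand, the entropy inequality gives
$$\widetilde{\mathbb E}_t[n_T\xi]\le\frac{S_T}2\Big(\widetilde{\mathbb E}_t[n_T\ln n_T]+\ln\widetilde{\mathbb E}_t[e^{2\xi/S_T}]\Big).$$
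Thus $H\le H/2+C_r$ by A1, and $H\le C_r$.

*Step 2: the bound on $J$.* Let $f$ be any of the $f_s$, and let $\Delta=f(\mu+z)-f(\mu)$. We claim that
$$|\Delta-f'(\mu)(e^z-1)|\le C\,(e^z-1)\Delta .\tag{9}$$
Indeed, $|f''|\le Lf'$ implies $|\Delta|\ge e^{-L}f'(\mu)\min(|z|,1)$. For $|z|\le1$, the left side of (9) is at most $Cf'(\mu)z^2$, while $(e^z-1)\Delta\ge\frac12e^{-L}f'(\mu)z^2$. For $|z|\ge1$, use $|e^z-1|\ge\frac12$ and $f'(\mu)\le e^L|\Delta|$.

Since $\widetilde{\mathbb E}_t[n_s-1]=0$, equation (8) yields
$$J_t=\widetilde{\mathbb E}_t\int_{[t,T]}\big[\Delta_s-f_s'(\mu_t)(n_s-1)\big]m(ds)-\widetilde{\mathbb E}_t[\xi].$$
Hence $|J_t|\le CH+C_r\le C_r$. By right-continuity, this holds for all $t$ simultaneously.

*Step 3: the budget.* By (4) and Step 2, $\sup_t|y_t-y_0|\le C_r(1+O_0)$. By A1 and Jensen's inequality, the ratio of $B(\eta)$ to $\int e^{\gamma_t(y_0)}m(dt)$ lies in $[C_r^{-1},C_r]$. The last integral is a known increasing function of $y_0$, with limits $0$ and $\infty$. Since $|\ln B(\eta)-\ln x|\le r$, it follows that $|y_0|\le C_r$.

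Then $a=J_0+\Theta_0(y_0)$ is bounded, and so is $\mathcal Vy-\mathcal V\bar y=a-J-R+\bar R$. By (4), $\eta=y_T-\bar y_T$ is bounded by some $C_r$. $\square$

## 4. Unbiased Estimators

### 4.1. Simulable maps

For a Borel subset $\mathcal I$ of a Euclidean space, let $\mathbb B(\mathcal I)$ be the Banach space of jointly Borel families $X=(X_i)_{i\in\mathcal I}$ with
$$\|X\|=\sup_i\|X_i\|_{L^\infty}<\infty,$$
modifications being identified. A finite product of such spaces is again of this form. A family, bounded or not, is *observable* if it is a known function of $i$, of the skeleton, and of $\ell$ at a bounded number of times determined by $i$.

An *estimator of $X$ of size $\sigma$* is a randomized procedure whose output on the input $(i,\omega)$ has mean $X_i(\omega)$ and second moment at most $\sigma^2$. This is required for every $i$ and almost every $\omega$. It implies $\|X\|\le\sigma$.

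A *scheme* is an algorithm as in Section 2.2 which may also call a given estimator, at unit cost and with fresh randomness each time. We require schemes to be *oblivious*: the input index and the auxiliary random numbers alone decide which operations are performed, and at which times and indices.

This has two consequences. The cost depends neither on $\omega$ nor on the market. Also, if $\omega$ has law $\mathbb P$, then given the auxiliary numbers every simulated trajectory has law $\mathbb P$. Exceptional null sets are therefore almost surely avoided.

**Definition 1.** A map $\mathcal F$ between such spaces, or between closed subspaces of them, defined in each market, is *simulable* if the following holds. For every $\sigma$ there are a constant $C_\sigma$ and a scheme, independent of the market, of expected cost at most $C_\sigma$ at each index, which turns any estimator of $X$ of size $\sigma$ into an estimator of $\mathcal F(X)$ of size $C_\sigma$.

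Simulable maps are stable under composition. They are bounded on balls, because exact evaluation of $X$ is an estimator of size $\|X\|$.

We use three kinds of *basic operations*. All bounds in them are uniform over markets.

- **(a)** Bounded observables, sums, products, known changes of index, and integration of an index against a known finite measure.
- **(b)** $X\mapsto(\mathbb E_{t(i)}[w_iX_i])_i$, where $t(\cdot)$ is known, $w$ is observable and $\mathbb E_{t(i)}[w_i^2]\le C$.
- **(c)** $X\mapsto(g_i(\omega,X_i))_i$, where $g_i(\omega,z)$ is smooth in $z$. We require that $g$ and its $z$-derivatives be observable, and bounded uniformly in $(i,\omega)$ for $z$ in compact sets.

**Lemma 2.** *Operations (a) and (b) are simulable.*

**Proof.** For a product, multiply the outputs of two independent calls. For an integral, sample the index and multiply by the total mass. The other cases of (a) are immediate. For (b), draw $\omega'$ from $\pi_{t(i)}(\omega,\cdot)$, and return $w_i(\omega')$ times the output of a call at $(i,\omega')$. The second moment is at most $C\sigma^2$. $\square$

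**Lemma 3.** *Operation (c) is simulable.*

**Proof.** Fix $\sigma$ and put $b=\sigma+1$. Multiply $g=g_i(\omega,\cdot)$ by a fixed smooth cutoff, equal to one on $[-\sigma,\sigma]$ and supported in $(-b,b)$. Call the result $\tilde g$. Its Fourier series, after four integrations by parts, gives for $|X_i|\le\sigma$
$$g(X_i)=\sum_{k\in(\pi/b)\mathbb Z}\frac1{1+k^4}\cdot\frac1{2b}\int_{-b}^b(\tilde g+\tilde g^{(4)})(z)\,e^{\mathrm ik(X_i-z)}dz .$$
Draw $k$ with probability proportional to $(1+k^4)^{-1}$, and draw $z$ uniformly in $[-b,b]$. Draw a Poisson variable $N$ with mean $\lambda=1+k^2$. Make $N$ calls at $(i,\omega)$, with outputs $\widehat X^1,\dots,\widehat X^N$, and put
$$\Pi=\prod_{l\le N}\big(1+\mathrm ik\widehat X^l/\lambda\big).$$
Given $k$, the Poisson generating function shows that $\Pi$ has mean $e^{\mathrm ikX_i}$. It also shows that $|\Pi|^2$ has mean at most $e^{k^2\sigma^2/\lambda}\le e^{\sigma^2}$.

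Return $(\tilde g+\tilde g^{(4)})(z)\operatorname{Re}(e^{-\mathrm ikz}\Pi)$, multiplied by the constant $\sum_k(1+k^4)^{-1}$. This is unbiased and has bounded second moment. The expected cost is finite because $\sum_k(1+k^2)/(1+k^4)<\infty$. $\square$

A map is *elementary* if on each ball it coincides with a finite composition of basic operations, the same in every market. Operations (a) and (b) are constant, linear or bilinear, and (c) has derivative $h\mapsto g'(X)h$. By the chain rule, an elementary map is $C^2$, and its first two derivatives are elementary as functions of the point and the directions. All of these maps are simulable.

### 4.2. The inversion theorem

**Theorem 3.** *Let $\mathbb X$ be a closed subspace of some $\mathbb B(\mathcal I)$, and let $\mathcal F:\mathbb X\times\mathbb B(\mathcal I')\to\mathbb X$ be elementary. Assume that:*

*i) there is a simulable map $(X,\zeta,h)\mapsto \mathcal S(X,\zeta)h\in\mathbb X$, linear in $h\in\mathbb X$, such that $\partial_X\mathcal F(X,\zeta)\,\mathcal S(X,\zeta)h=h$;*

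*ii) for every $r$ there is $C_r$, independent of the market, such that $\|\zeta\|\le r$ and $\|\mathcal F(X,\zeta)\|\le r$ imply $\|X\|\le C_r$;*

*iii) for each $\zeta$, the equation $\mathcal F(X,\zeta)=0$ has at most one solution.*

*Then the equation has a solution $X(\zeta)$ for each $\zeta$, and $\zeta\mapsto X(\zeta)$ is simulable. If there is no parameter, the solution has an estimator whose size and expected cost are bounded independently of the market.*

No contraction or smallness is assumed. The proof is given in the Appendix.

## 5. The Solution of the Forward-Backward System

We apply Theorem 3 to $\Phi$. Proposition 2 gives condition ii), and Proposition 1 gives condition iii). It remains to show that $\Phi$ is elementary and to invert its derivative.

### 5.1. The linearized equation

For $t\le s$, put
$$\rho_t=\widetilde Z_t\Psi'(y_t),\qquad\mathcal P_{t,s}X=\mathbb E_t[\rho_sX]/\rho_t,\qquad\kappa_t=\varphi_t'(y_t)\in[0,L].$$
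The operators $\mathcal P_{t,s}$ are positive and $\mathcal G_t$-linear, and $\mathcal P_{t,s}\mathcal P_{s,s'}=\mathcal P_{t,s'}$.

**Lemma 4.** *The maps $\eta\mapsto v$, $\eta\mapsto\kappa$, $\Phi$ and $(\eta,X)\mapsto(\mathcal P_{t,s}X_{t,s})_{t\le s}$ are elementary.*

**Proof.** Put $\Psi_y(z)=(\Psi(y+z)-\Psi(y))/\Psi'(y)$. By Lemma 1, uniformly in $y$,
$$\Psi_y'(z)\ge e^{-L|z|},\qquad|\Psi_y^{(k)}(z)|\le C_ke^{L|z|}\quad(k\ge0).\tag{10}$$
With $d_t=\bar y_T-\bar y_t$, the definition of $v$ reads
$$\Psi_{\bar y_t}(v_t)=\mathbb E_t[w_t\,g_t(\eta)],\qquad w_t=e^{\ell_T-\ell_t+L|d_t|},\qquad g_t(z)=e^{-L|d_t|}\Psi_{\bar y_t}(d_t+z).$$
By (5), (10) and A1, the right side is an operation (c) followed by an operation (b).

For $\eta$ in a ball, (6) confines $v$ to a fixed interval. Let $\chi$ be smooth, compactly supported, and equal to the identity on that interval. We recover $v_t$ by applying $\chi\circ\Psi_{\bar y_t}^{-1}$, extended by zero outside the range of $\Psi_{\bar y_t}$. By (10), this is an operation (c).

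Thus $v$ and $\kappa$ are elementary, and so is $F$ by (7). Next,
$$B(\eta)=\int\mathbb E\Big[e^{\ell_t+\gamma_t(\bar y_t)}\cdot e^{\gamma_t(\bar y_t+v_t)-\gamma_t(\bar y_t)}\Big]m(dt)$$
is elementary. On a ball it stays in a fixed compact subset of $(0,\infty)$, by A1 and Jensen's inequality. Hence $\ln B$ is elementary too. Finally,
$$\frac{\rho_s}{\rho_t}=\frac{\widetilde Z_s\Psi'(\bar y_s)}{\widetilde Z_t\Psi'(\bar y_t)}\cdot\frac{\Psi_{\bar y_s}'(v_s)}{\Psi_{\bar y_t}'(v_t)} .$$
The first factor is an admissible weight for (b), and the second is elementary. $\square$

Differentiating $\Psi(y_t)=\widetilde{\mathbb E}_t[\Psi(\bar y_T+\eta)]$ in the direction $h$, we find that the derivative of $v_t$ is $\mathcal P_{t,T}h$. Therefore
$$F'(\eta)h=h+\int_0^T\kappa_t\,\mathcal P_{t,T}h\,dt .$$
This operator involves both the past and the future. We decouple it with a Riccati equation.

**Lemma 5.** *There is a simulable map $\eta\mapsto p$, with $p$ adapted and nonnegative, such that*
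$$p_t=\mathcal P_{t,T}\,\mathcal E_{t,T},\qquad\text{where }\ \mathcal E_{t,s}=\exp\Big(-\int_t^s\kappa_rp_r\,dr\Big).$$

**Proof.** For bounded adapted $b$ and $g$, consider the linear equation
$$h_t+\int_t^T\mathcal P_{t,s}[b_sh_s]\,ds=g_t .$$
By Gronwall's lemma it has at most one bounded solution. Substitution, with the identity $\int_t^sb_re^{-\int_r^sb}dr=1-e^{-\int_t^sb}$, shows that the solution is
$$h_t=g_t-\int_t^T\mathcal P_{t,s}\Big[e^{-\int_t^sb}\,b_sg_s\Big]ds.\tag{11}$$
For $g_t=\mathcal P_{t,T}1$, this reduces to $h_t=\mathcal P_{t,T}\,e^{-\int_t^Tb}$.

Fix a ball of values of $\eta$, and let $\bar p$ bound $\mathcal P_{t,T}1$ on it. Choose a smooth compactly supported function $k$, nonnegative on $\mathbb R_+$, with $k(z)=z$ on $[0,\bar p]$. On the closed subspace of adapted families, consider the elementary map
$$\mathcal F(p,\eta)_t=p_t-\mathcal P_{t,T}1+\int_t^T\mathcal P_{t,s}\big[\kappa_s\,p_sk(p_s)\big]ds .$$
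Formula (11) gives an elementary inverse of its derivative in $p$. Conditions ii) and iii) of Theorem 3 hold because $zk(z)$ is bounded and Lipschitz. So $\mathcal F(\cdot,\eta)$ has a unique zero $p$, which is simulable in $\eta$.

Taking $b=\kappa k(p)$ above gives $p_t=\mathcal P_{t,T}\,e^{-\int_t^Tb}\ge0$. Hence $b\ge0$. On the chosen ball it follows that $p\le\bar p$, and so $b=\kappa p$. There $p$ solves the equation with $k(p)$ replaced by $p$. That equation has at most one bounded solution, by Gronwall's lemma, so $p$ does not depend on the ball. $\square$

**Proposition 3.** *The derivative $\Phi'(\eta,a)$ has a simulable right inverse.*

**Proof.** *Step 1: the operator $F'$.* For $g\in L^\infty$, set
$$q_t=\mathcal P_{t,T}[\mathcal E_{t,T}\,g],\qquad A_t=\int_0^t\mathcal E_{s,t}\,\kappa_sq_s\,ds,\qquad Gg=g-A_T .$$
By Lemmas 4 and 5, $(\eta,g)\mapsto Gg$ is simulable. We have
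$$A_T=\mathcal E_{t,T}A_t+\int_t^T\mathcal E_{s,T}\kappa_sq_s\,ds,$$
and for $s\ge t$,
$$\mathcal P_{t,T}[\mathcal E_{s,T}\kappa_sq_s]=\mathcal P_{t,s}[p_s\kappa_sq_s]=\mathcal P_{t,T}[\kappa_sp_s\mathcal E_{s,T}\,g].$$
Since $\int_t^T\kappa_sp_s\mathcal E_{s,T}\,ds=1-\mathcal E_{t,T}$, we obtain
$$\mathcal P_{t,T}Gg=\mathcal P_{t,T}g-p_tA_t-\mathcal P_{t,T}[(1-\mathcal E_{t,T})g]=q_t-p_tA_t .$$
But $dA_t=\kappa_t(q_t-p_tA_t)dt$. Hence $F'(\eta)Gg=Gg+A_T=g$. For $g=1$ we have $q=p$, so $G1=\mathcal E_{0,T}$.

*Step 2: the budget.* The derivative of $\ln B$ is
$$\Lambda h=\frac1{B(\eta)}\,\widetilde{\mathbb E}\int e^{\gamma_t(y_t)}\gamma_t'(y_t)\,\mathcal P_{t,T}h\;m(dt).$$
For $\eta$ in a ball, $G1$ is bounded below by a positive constant. Keeping only the mass at $T$ and using Lemma 1, we get $\Lambda G1\ge C^{-1}\widetilde{\mathbb E}[e^{-C|y_T|}]$. By (5), (6) and Jensen's inequality, this is bounded away from zero, uniformly over the ball and over markets. So $1/\Lambda G1$ is simulable.

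Given $(g,z)\in L^\infty\times\mathbb R$, put
$$\alpha=\frac{z-\Lambda Gg}{\Lambda G1},\qquad h=Gg+\alpha\,G1 .$$
Then $\Phi'(\eta,a)(h,\alpha)=(F'(\eta)h-\alpha,\Lambda h)=(g,z)$. $\square$

### 5.2. Proofs of the main results

**Proof of Theorem 1.** By Lemma 4 and Propositions 1–3, Theorem 3 applies to $\Phi$. Its zero $(\eta,a)$ gives a solution of (2) with $y,\mu\in D_0^{\exp}$. Proposition 1 gives uniqueness and optimality. Since $f_t(\mu_t)=\varphi_t(y_t)$ and the $\varphi_t$ are uniformly Lipschitz, $U_\cdot(c^*)\in D_0^{\exp}$. Equation (3) then gives $Y\in D_0^{\exp}$. $\square$

**Proof of Theorem 2 (i).** Theorem 3 also provides an estimator of $(\eta,a)$ with bounded size and expected cost. Every elementary function of $(\eta,a)$ therefore has such an estimator.

Given the history up to $t$, first complete it to a full trajectory by one call to the simulator. This leaves the $\mathcal G_t$-measurable targets unchanged. Now write
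$$c^*_t=e^{\gamma_t(\bar y_t)}\cdot e^{\gamma_t(y_t)-\gamma_t(\bar y_t)},\qquad Z^*_t=\widetilde Z_te^{j(\bar y_t)}\cdot e^{j(y_t)-j(\bar y_t)-j(y_0)} .$$
In each product the first factor is observable. The second is elementary and bounded away from zero, by Proposition 2 and (6). This gives $\widehat c$ and $\widehat Z$.

By (3) and $\mathcal V\bar y=-\bar R$, the variable $S_tY_t$ is the sum of the observable $\Theta_t(\bar y_t)-S_tj(\bar y_t)$ and the elementary term
$$a-(R_t-\bar R_t)-\int_0^t\big[\varphi_s(y_s)-\varphi_s(\bar y_s)\big]ds-S_t\big[j(y_t)-j(\bar y_t)\big].$$
This gives $\widehat Y$. Finally,
$$X^*_t=\int_{[t,T]}e^{\gamma_s(\bar y_t)}\xi_{t,s}\,m(ds),\qquad \xi_{t,s}=\widetilde{\mathbb E}_t\big[e^{\gamma_s(y_s)-\gamma_s(\bar y_t)}\big].$$
By (5), (6) and A1, the family $\xi$ is elementary and takes values in $[C^{-1},C]$. Draw $s$ uniformly in $[t,T]$ and return
$$\widehat X=(T-t)\,e^{\gamma_s(\bar y_t)}\,\widehat\xi_{t,s}+e^{\gamma_T(\bar y_t)}\,\widehat\xi_{t,T}.$$
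This is unbiased. Its second moment is at most $C(X^*_t)^2$, because $\gamma_s-\gamma_{s'}$ is bounded for $s,s'<T$. $\square$

**Proof of Theorem 2 (ii).** For $\vartheta\in[0,\pi/2]$, let $\omega\in\{-1,0,1\}$ be revealed at time $T/2$. Take $\mathbb P(\omega=1)=\mathbb P(\omega=-1)=\frac12\sin^2\vartheta$ and $\widetilde Z_T=1+\omega/2$. Then $O_t\le\ln2$, so A1 holds. A call to the simulator returns either a fresh sample of $\omega$ or its own input. Let $u_\vartheta$ be the value in this market.

The optimal plan for $\vartheta=0$ is deterministic, and it achieves $u_0$ in each of these markets. If it were optimal for $\vartheta=\pi/2$, then $M$ would be constant, by Theorem 1. Equation (2) would make $R_T=S_{T/2}\,\ell_T$ constant, which is false. Hence $\Delta:=u_{\pi/2}-u_0>0$.

Let $n=\lfloor\Delta/(8\varepsilon)\rfloor$. Two consecutive points of the grid $(k\pi/2n)_{0\le k\le n}$ have values at least $8\varepsilon$ apart. Suppose that the algorithm makes at most $N$ expected calls in both markets. Stop it after $16N$ calls, and otherwise choose the market whose value is nearer to its output. By the Markov and Chebyshev inequalities, this test errs with probability at most $1/8$ in each market.

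The Hellinger affinity of the two laws of $\omega$ is $\cos(\pi/2n)$. The total variation distance between their $k$-fold products is thus at most $(1-\cos^{2k}(\pi/2n))^{1/2}\le\sqrt k\,\pi/2n$. It follows that $3/4\le\sqrt{16N}\,\pi/2n$, and so $N\ge c\,\varepsilon^{-2}$. $\square$

## 6. Appendix: Proof of Theorem 3

Suppose that $\zeta$ is given by an estimator of size $\sigma$, and drop it from the notation. Put $b=\mathcal F(0)$. It has an estimator of some size $r\ge\sigma$, where $r$ depends only on $\sigma$. Let $\bar r=C_r$ be the bound in condition ii).

For an integer $n$ chosen below, we construct $X_0=0,X_1,\dots,X_n$ in $\mathbb X$ with
$$\mathcal F(X_k)=(1-k/n)\,b .\tag{12}$$
Each $X_k$ will have an estimator of size $\bar r+1$, given by a scheme of bounded expected cost that calls only the estimator of $\zeta$. Assume that this has been done for some $k<n$, and put $\beta=n^{-1/2}$.

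**Step 1: a fixed point equation.** For $h\in\mathbb X$, Taylor's formula gives
$$\mathcal F(X_k+\beta h)=\mathcal F(X_k)+\beta\mathcal F'(X_k)h+\beta^2Q(h),\qquad Q(h)=\int_0^1(1-\theta)\,\mathcal F''(X_k+\theta\beta h)[h,h]\,d\theta .$$
Put $\mathcal N(h)=-\mathcal S(X_k)\big(b+Q(h)\big)$. This is a continuous map from $\mathbb X$ to $\mathbb X$. If
$$h=\beta\,\mathcal N(h),\tag{13}$$
then $X_{k+1}=X_k+\beta h$ satisfies (12), by condition i).

**Step 2: a subcritical scheme.** Suppose that $h$ has an estimator of size $1$. For $\theta\in[0,1]$, the point $X_k+\theta\beta h$ then has an estimator of size $\bar r+2$. By sampling $\theta$ and using the schemes for $\mathcal F''$ and $\mathcal S$, we obtain an estimator of $\mathcal N(h)$.

Count each call to the estimators of $h,X_k,b,\zeta$ as one unit. Then the size and the expected cost of this estimator are at most some $A\ge1$. The constant $A$ depends only on $\sigma$, $r$ and $\bar r$. *It depends neither on $k$ nor on $n$.* We can therefore fix $n\ge2A^3$ from the start.

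Define a scheme $\mathsf T$ as follows. With probability $1/(2A)$, run the estimator of $\mathcal N(h)$ and multiply its output by $2A\beta$. Otherwise return $0$. The output has mean $\beta\mathcal N(h)$ and second moment at most $2A^3\beta^2\le1$. So $\mathsf T$ turns an estimator of $h$ of size $1$ into an estimator of $\beta\mathcal N(h)$ of size $1$. The expected number of calls it makes to the estimator of $h$ is at most $1/2$.

**Step 3: recursion.** Let $\widehat h$ be the procedure in which $\mathsf T$ calls itself whenever it needs $h$. Since $\mathsf T$ is oblivious, the tree of these calls can be generated before any value is computed. Its expected number of nodes at depth $l$ is at most $2^{-l}$. The tree is thus almost surely finite, with at most two nodes on average. The expected cost of each node is bounded, including its calls to $X_k$ and $b$. Hence $\widehat h$ is an oblivious scheme of bounded expected cost.

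Let $\widehat h^{\,l}$ be obtained from the same tree by returning $0$ at depth $l$. By Step 2 and induction, it is an estimator of size $1$ of $h^l$, where $h^0=0$ and $h^{l+1}=\beta\mathcal N(h^l)$. Moreover $\widehat h=\widehat h^{\,l}$ outside an event of probability at most $2^{-l}$.

By Fatou's lemma, $\widehat h$ has second moment at most $1$. By the Cauchy–Schwarz inequality, its mean $h$ satisfies
$$\|h-h^l\|\le2\cdot2^{-l/2}.$$
Since $\mathbb X$ is closed and $\mathcal N$ is continuous, $h$ belongs to $\mathbb X$ and solves (13).

**Step 4: restoring the size.** We now have an estimator of $X_{k+1}$ of size $\bar r+2$. By (12) and condition ii), its mean satisfies $\|X_{k+1}\|\le\bar r$. The average of $\lceil(\bar r+2)^2\rceil$ independent runs has second moment at most $\bar r^2+1$, and hence has size $\bar r+1$. This closes the induction.

After $n$ steps, $\mathcal F(X_n)=0$. By condition iii), $X_n$ does not depend on $\sigma$ or on the choices made. The scheme and all the bounds depend only on $\sigma$, and not on the market. $\square$
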